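\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\SU}{\mathcal{SU}}
\newcommand{\PU}{\mathcal{PU}}
\newcommand{\CP}{\mathbb{CP}}
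\newcommand{\SL}{\mathrm{SL}_d}

\title[Exact sampling on quantum input spaces]{Exact sampling of band-limited functions on\\ quantum input spaces by circuits of optimal depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\textit{MSC2020 Subject Classification:} primary 43A75, 41A05, 20G20; secondary 05D10, 41A25, 81P68}

\begin{document}

\begin{abstract}
We determine how deep quantum circuits must be before a band-limited function is determined by its values on them. On the special and projective unitary groups, we prove for every finite universal gate set that this depth is $(1+o(1))\log(N_K)/\gamma$, where $N_K$ is the number of Peter--Weyl modes and $\gamma$ is the exponential growth rate of the gate set. To first order, it is thus the depth at which the circuits begin to outnumber the modes. No arithmetic or spectral gap assumption is needed. The same law holds on complex projective space for almost every reference state, and for every reference state if there is one qubit or the gates are generic. As a consequence, linear combinations of circuit evaluations approximate Sobolev functions with the optimal exponent and with no circuit error.
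\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

A function of an $n$-qubit operation or an $n$-qubit state is defined on one of the compact manifolds $G \in \{\SU(d),\PU(d),\mathbb{S}^{2d-1},\CP^{d-1}\}$, where $d=2^n$. With a finite universal gate set $\A$, only finitely many points of $G$ can be reached at depth $L$. They form the set $\A_L o$, where $\A_L$ consists of the products of at most $L$ gates and $o \in G$ is a reference point. Schmocker~\cite{schmocker26} approximates a Sobolev function $f \in H^s(G)$ by evaluating its spectral truncation $P_K f$ at a nearby point of $\A_L o$, and shows that the resulting operator $\mathcal{Q}_{K,L}$ satisfies
\[
 \|f-\mathcal{Q}_{K,L}f\|_{L^2(G)} \lesssim \big((1+K)^{-s}+(1+K)^{\frac m2+1}\varepsilon(L)\big)\|f\|_{H^s(G)},
\]
where $m:=\dim(G)$ and $\varepsilon(L)$ is the covering radius of $\A_L$. The second term is the price of rounding the input, and it is positive at every depth. However, $P_K f$ lies in a space of finite dimension $N_K \asymp (1+K)^m$. From some depth on, it is therefore determined by its values on $\A_L o$, and rounding can be replaced by an exact sampling formula
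\begin{equation}
 \label{eq:sampling}
 (P_K f)(x)=\sum_{V \in \A_L} c_V(x)\,(P_K f)(Vo), \qquad x \in G,
\end{equation}
with weights $c_V$ independent of $f$. We ask for the first such depth $L_G(K)$. Counting dimensions gives the necessary condition $|\A_L| \geq N_K$. The issue is whether the exponentially many circuits, which are built from the same few matrices, satisfy unexpected polynomial equations.

The existing literature gives the order of magnitude of $L_G(K)$. By Bernstein's inequality, it suffices that $K\varepsilon(L)$ is small. The Solovay--Kitaev theorem \cite{kuperberg23} therefore yields a power of $\log K$, and the spectral gap theorem of Bourgain and Gamburd yields $O(\log K)$ for gates with algebraic entries \cite{bourgain12,harrow02}. The closest earlier result is the logarithmic escape from subvarieties of Becker and Breuillard \cite[Corollary~1.5]{becker25}. It implies $L_G(K) \leq C_d\log(2+K)$ for every gate set, with a constant that is uniform in $\A$ and hence does not reflect its growth. The zero estimates of transcendence theory \cite{masser81,philippon86} and their non-commutative versions \cite{nakamaye95,huicochea15} bound the size of a set modulo a subgroup, assuming that a polynomial vanishes on the $m$-fold product of this set. For balls of exponential growth, this loses at least a factor $m$ in the depth. Sharp constants are known for the related problem of almost-covering by golden gates \cite{parzanchevski18}, where they rest on the Ramanujan bound.

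We show that, to first order, the dimension count is the only obstruction. More precisely,
\begin{equation}
 \label{eq:main}
 L_G(K)=(1+o(1))\,\frac{\log N_K}{\gamma} \quad \text{as } K \to \infty, \qquad \text{where} \quad \gamma:=\lim_{L\to\infty}\frac{\log|\A_L|}{L},
\end{equation}
holds in each of the following cases:
\begin{enumerate}
 \item on $\SU(d)$ and $\PU(d)$, for \emph{every} universal gate set (Theorem~\ref{thm:SU});
 \item on $\CP^{d-1}$, for every universal gate set and almost every $o$ (Theorem~\ref{thm:CP});
 \item on $\mathbb{S}^3$ and $\CP^1$, for every universal gate set and every $o$ (Theorem~\ref{thm:qubit});
 \item on all four spaces, for almost every gate set and every $o$, in which case the error in \eqref{eq:main} is only $O(\log\log K)$ (Theorem~\ref{thm:generic}).
\end{enumerate}
Our main result is (i). Equivalently, the least degree of a hypersurface of $\SL(\C)$ containing $\A_L$ is $|\A_L|^{1/(d^2-1)+o(1)}$, as it would be for points in general position. This gives the sharp constant in logarithmic escape for every finitely generated dense subgroup of $\SU(d)$ and every word metric on it.

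The first ingredient of the proof is a sliding-window argument. If a polynomial vanishes on $\A_L$, then its two-sided translates by short words vanish on a slightly smaller ball, and B\'ezout's theorem bounds the number of points at which $m$ of them meet transversally. To find many such points, we move a window along a random word and follow the common tangent space of the translates. By Ramsey's theorem, its dimension stays constant, with probability bounded below, until the window has left its initial position completely. The tangent space is then determined by each of two independent parts of the word. Since the adjoint representation is irreducible, this is unlikely unless the space is zero.

The second ingredient is a random word that loses almost none of the growth of $\A_L$, whatever relations hold between the gates. We construct it from absolute values on the field generated by the entries of the gates.

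As an application, \eqref{eq:sampling} approximates $H^s$-functions at the rate $|\A_L|^{-s/m+o(1)}$, and no linear method of rank $|\A_L|$ has a better exponent (Corollary~\ref{cor:rate}). Two limitations should be kept in mind. We do not bound the weights $c_V$, so we claim neither stability under noise nor a new bound on $\varepsilon(L)$. Moreover, for state spaces with $d\geq 3$, we do not determine the constant when both the gate set and the reference state are prescribed (Remark~\ref{rem:open}).

\subsection{Outline}

Section~\ref{sec:zero} contains the algebraic and combinatorial tools, including the sliding-window argument. In Section~\ref{sec:growth}, we construct sets of circuits whose products rarely coincide. The sampling theorems and the Sobolev rates are proved in Section~\ref{sec:depth}, and Section~\ref{sec:examples} works out two examples.

\subsection{Notation}
\label{sec:notation}

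We fix any integer $d \geq 2$ and write $\SL:=\SL(\C)$. A \emph{universal gate set} is a finite set $\A=\A^{-1} \subseteq \SU(d)$ generating a dense subgroup $\Gamma$. A gate set in $\PU(d)$ is replaced by its full preimage, which changes neither $\gamma$ nor the sets $\A_L o$ in $\PU(d)$ and $\CP^{d-1}$. We write $S^\ell$ for the set of products of exactly $\ell$ elements of $S$, so that $\A_L=(\A\cup\{I_d\})^L$. By submultiplicativity, the limit $\gamma$ exists and $|\A_L| \geq e^{\gamma L}$. The group $\Gamma$ is Zariski dense in $\SL$, and $\gamma>0$ by the Tits alternative \cite{tits72}. Implied constants never depend on the depths $k,L$ or the degrees $D,K$.

The reference point $o$ is the identity if $G$ is a group, and any state otherwise. As in \cite{schmocker26}, $P_K$ is the orthogonal projection of $L^2(G)$ onto the following space $\E_K$, whose dimension is $N_K \asymp (1+K)^m$. On the two groups, $\E_K$ is spanned by the Laplace eigenfunctions with eigenvalue at most $K^2$, for the metric $-\operatorname{tr}(XY)$. On $\mathbb{S}^{2d-1}$ and $\CP^{d-1}$, it consists of the polynomials of degree at most $K$ in $(x,\overline{x})$ and in $xx^*$, respectively. The \emph{sampling depth} is
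\[
 L_G(K):=\min\{L \in \mathbb{N}_0 : \text{no non-zero } f \in \E_K \text{ vanishes on } \A_L o\}.
\]
By linear algebra, weights as in \eqref{eq:sampling} exist if and only if $L \geq L_G(K)$. In this case $|\A_L| \geq N_K$. Hence $L_G(K) \to \infty$, the lower bound in \eqref{eq:main} always holds, and \eqref{eq:main} is equivalent to
\begin{equation}
 \label{eq:goal}
 \limsup_{K\to\infty}\frac{L_G(K)}{\log K} \leq \frac{m}{\gamma}.
\end{equation}

We attach to $G$ a smooth irreducible affine variety $\X$ of complex dimension $m$. For the two groups, $\X:=\SL$, and functions on $\PU(d)$ are lifted to $\SU(d)$. The sphere is embedded by $x \mapsto (x,\overline{x})$ into $\X:=\{(x,y) \in \C^d\times\C^d: y^\top x=1\}$. Projective space is embedded by $[x]\mapsto xx^*$ into the variety $\X$ of idempotent matrices of trace one. In each case $\SL$ acts transitively on $\X$ by linear maps of the ambient space, extending the action of $\SU(d)$.

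Every $f \in \E_K$ is the restriction of a polynomial on $\X$ of degree at most $2dK$. For the groups, this holds because a matrix element of the representation with highest weight $\omega_1 \geq \dots \geq \omega_d=0$ has degree $\sum_i\omega_i$ and eigenvalue at least $\omega_1^2/2$ (see the formulas in \cite[Section~4.1]{schmocker26}).

\section{Zero estimates on product sets}
\label{sec:zero}

In this section, we study polynomials that vanish on a product set. Nothing here depends on the gate set.

\subsection{B\'ezout's inequality and simple zeros}

Let $W$ be an irreducible complex affine variety, and let $Z$ be the common zero set of a family of polynomials of degree at most $D$, where $D \geq 1$. Applying B\'ezout's theorem \cite{fulton98} to one polynomial at a time gives, by induction on $\dim W$,
\begin{equation}
 \label{eq:bezout}
 \sum_{W'}\deg(W')\,D^{\dim W'} \leq \deg(W)\,D^{\dim W},
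\end{equation}
where $W'$ runs over the irreducible components of $W\cap Z$. We also need the following classical result.

\begin{theorem}[Waldschmidt--Skoda {\cite{waldschmidt77,skoda77}}]
 \label{thm:WS}
 If a non-zero polynomial of degree at most $D$ vanishes to order at least $t\geq1$ at each point of a finite set $Z \subseteq \C^m$, then some non-zero polynomial of degree at most $mD/t$ vanishes on $Z$.
\end{theorem}

The theorem holds over every field $\K$ of characteristic zero. Indeed, the data lie in a finitely generated subfield, which embeds into $\C$, and the rank of a linear system is unchanged by field extensions. We call a zero of a polynomial \emph{simple} if the differential does not vanish there.

\begin{lemma}
 \label{lem:simple}
 Let $\operatorname{char}\K=0$, and let a non-zero polynomial of degree at most $D$ vanish on a finite set $Z \subseteq \K^m$. Then there is a set $\cP$ of $O_m(\log(2D))$ polynomials of degree at most $D$ such that each point of $Z$ is a simple zero of some member of $\cP$. The same holds with $\SL$ in place of $\K^m$, where the members of $\cP$ then have degree at most $dD$.
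\end{lemma}
\begin{proof}
 Set $Z_0:=Z$. As long as $Z_i \neq \emptyset$, let $F_i$ be a non-zero polynomial of least degree vanishing on $Z_i$, and let $Z_{i+1}$ be the set of points of $Z_i$ at which $F_i$ has order at least $2m$. Theorem~\ref{thm:WS} gives $\deg F_{i+1} \leq \frac12\deg F_i$, so there are at most $1+\log_2 D$ steps. Each point of $Z_i\setminus Z_{i+1}$ is a simple zero of a partial derivative of $F_i$ of order less than $2m$. These derivatives form $\cP$.

 On $\SL$, let $\Delta$ be the minor complementary to the entry $(d,d)$. After a left translation, which preserves degrees, $\Delta$ has no zero on $Z$. The other $d^2-1$ entries identify $\{\Delta \neq 0\}\subseteq\SL$ with an open subset of $\C^{d^2-1}$, on which the last entry is a polynomial of degree $d$ divided by $\Delta$. Multiplying the given polynomial by $\Delta^D$ yields a non-zero polynomial of degree at most $dD$ in these coordinates, and the first part applies.
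\end{proof}

\subsection{Sliding windows}

Let $\mathfrak{v}$ be a vector space of dimension $m$ over some field, and let a group act on the set of its subspaces, preserving inclusions and dimensions. Let $S$ be a finite subset of the group and $\ell \in \mathbb{N}$. A \emph{window system} is a family of subspaces $T_j(w) \subseteq \mathfrak{v}$, indexed by $0 \leq j \leq m$ and $w \in S^{\ell+j}$, such that $T_m(w) \neq \mathfrak{v}$ for all $w\in S^{\ell+m}$, and
\begin{equation}
 \label{eq:window}
 g\,T_j(w) \subseteq T_{j+1}(gw), \qquad T_j(w) \subseteq T_{j+1}(wg)
\end{equation}
for all $j<m$, $w\in S^{\ell+j}$, and $g \in S$. The first paragraph of the next proof is the Ramsey argument for sliding-window processes of Alon and Feldheim \cite[Theorem~2]{alon14}.

\begin{proposition}
 \label{prop:window}
 There exists $\delta=\delta(\ell,m)>0$ with the following property. Let $\mu$ be a probability measure with support $S$ such that $\mu\{g: gE=E'\} \leq \theta$ for all subspaces $E,E'$ with $0<\dim E<m$. Then every window system satisfies
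 \[
  \mu^{*\ell}\{w \in S^\ell: T_0(w)=0\} \geq \delta-m\theta.
 \]
\end{proposition}
\begin{proof}
 Set $M:=\ell+m$, and give a tuple $(h_1,\dots,h_M) \in S^M$ the color $(\dim T_j(h_1\cdots h_{\ell+j}))_{j=0}^m$. By Ramsey's theorem, there is $N=N(\ell,m)$ such that every coloring of the $M$-subsets of $\{1,\dots,N\}$ with $(m+1)^{m+1}$ colors has a homogeneous subset of size $2M$. Let $g_1,\dots,g_N$ be independent with law $\mu$, and give $\{i_1<\dots<i_M\}$ the color of $(g_{i_1},\dots,g_{i_M})$. Some $2M$-subset is always homogeneous, and all of them are equally likely to be so. Hence, with probability at least $\delta:=\binom{N}{2M}^{-1}$, the tuples $(g_{a+1},\dots,g_{a+M})$, $0 \leq a \leq M$, all have the same color $(n_0,\dots,n_m)$.

 Write $w_{a,b}:=g_{a+1}\cdots g_b$. Suppose that this event occurs and that $T_0(w_{0,\ell}) \neq 0$. Then $1 \leq n_0 \leq \dots \leq n_m \leq m-1$, so $n_j=n_{j+1}$ for some $j<m$. Set $p:=\ell+j<M$ and $E_a:=T_j(w_{a,a+p})$. For $0 \leq a \leq p$, both $E_a$ and $g_{a+1}E_{a+1}$ are contained in $T_{j+1}(w_{a,a+p+1})$ by \eqref{eq:window}, and all three spaces have the same dimension. Thus $E_a=g_{a+1}E_{a+1}$. Iterating gives $E_0=w_{0,p+1}E_{p+1}$, that is,
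 \begin{equation}
  \label{eq:slide}
  g_{p+1}\,T_j(w_{p+1,2p+1})=w_{0,p}^{-1}\,T_j(w_{0,p}), \qquad 0<\dim T_j(w_{0,p})<m.
 \end{equation}
 Neither $w_{0,p}$ nor $w_{p+1,2p+1}$ involves $g_{p+1}$. For each fixed $j$, the event \eqref{eq:slide} therefore has probability at most $\theta$. Since there are $m$ values of $j$, we obtain $\delta \leq \mathbb{P}[T_0(w_{0,\ell})=0]+m\theta$.
\end{proof}

\subsection{One-sided translates}

For a prescribed reference state, only left translates are available. In this case we use the descending chain of classical zero estimates \cite{masser81}, but keep track of the components of all dimensions simultaneously. We say that a finite set $S \subseteq \SL$ is \emph{$\kappa$-expanding} on $\X$ if $|S\Y| \geq \kappa|\Y|$ for every finite collection $\Y$ of irreducible closed subvarieties $W \subsetneq \X$, where $S\Y:=\{gW: g \in S,\, W \in \Y\}$.

\begin{proposition}
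 \label{prop:onesided}
 Let $S$ be $\kappa$-expanding on $\X$ with $\kappa \geq 1$, let $o \in \X$, and let $\ell \in \mathbb{N}$. If a polynomial $F$ of degree at most $D$ vanishes on $S^\ell o$ but not identically on $\X$, then $\kappa^\ell \leq C\ell^{m-1}D^m$, where $C$ depends only on $\X$ and $|S|$.
\end{proposition}
\begin{proof}
 Let $Z_j:=\{x \in \X: F(gx)=0 \text{ for all } g \in S^j\}$, so that $Z_{j+1}=\bigcap_{g\in S}g^{-1}Z_j$ and $o \in Z_\ell$. For $0 \leq i<m$, let $\phi_{j,i}$ be $D^i$ times the sum of the degrees of the $i$-dimensional components of $Z_j$. By \eqref{eq:bezout}, we have $\sum_i\phi_{0,i} \leq \deg(\X)D^m$.

 Consider the $i$-dimensional components $W$ of $Z_{j+1}$. Those for which every $gW$, $g \in S$, is a component of $Z_j$ contribute at most $\kappa^{-1}\phi_{j,i}$ to $\phi_{j+1,i}$, by the expansion property applied to each degree separately. For any other $W$, there are $g \in S$ and a component $W'$ of $Z_j$ with $gW \subsetneq W'$. Then $\dim W'>i$, and $W$ is a component of $g^{-1}W' \cap Z_{j+1}$. Hence \eqref{eq:bezout} yields
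 \[
  \phi_{j+1,i} \leq \kappa^{-1}\phi_{j,i}+|S|\sum_{i'>i}\phi_{j,i'}.
 \]
 The matrix of this recursion is $\kappa^{-1}I_m+\mathcal{N}$ with $\mathcal{N}^m=0$. Its $\ell$-th power is $\sum_{i<m}\binom{\ell}{i}\kappa^{i-\ell}\mathcal{N}^i$. Since $\kappa \leq |S|$, we conclude that $1 \leq \sum_i\phi_{\ell,i} \leq C\ell^{m-1}\kappa^{-\ell}D^m$.
\end{proof}

\section{Growth of quantum circuits}
\label{sec:growth}

In this section, we fix a universal gate set and construct subsets of $\A_k$ of almost full size whose products rarely coincide. The use of a fixed finite set of correcting elements goes back to Abels, Margulis, and Soifer \cite{abels95}. Related constructions are the ping-pong with overlaps of \cite{becker25} and Skenderi's large free semigroups in discrete groups \cite{skenderi25}. Our choice of absolute values follows an idea of Guentner, Higson, and Weinberger \cite{guentner05}.

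\subsection{Aligned flags}

Let $\F$ be the set of complete flags in $\C^d$, and let $\xi^0$ be the standard flag. For $\xi \in \F$, let $\xi_i \in \wedge^i\C^d$ be a non-zero vector representing its $i$-dimensional subspace. Let $|\cdot|$ be any absolute value on the field $\C$, archimedean or not, and let $\|\cdot\|$ denote the largest absolute value of an entry of a vector or matrix. We call $(b,\xi) \in \SL\times\F$ \emph{$\Lambda$-aligned} if
\begin{equation}
 \label{eq:aligned}
 \|(\wedge^i b)\xi_i\| \geq \Lambda^{-1}\|{\wedge^i b}\|\,\|\xi_i\|, \qquad 1 \leq i<d.
\end{equation}
The \emph{type} of $b$ is the vector $(\lfloor\log_2\|{\wedge^i b}\|\rfloor)_{1\leq i<d}$.

\begin{lemma}
 \label{lem:aligned}
 Let $(b,\xi)$ and $(b',\xi')$ be $\Lambda$-aligned, let $b$ and $b'$ have the same type, and let $b\xi=b'\xi'$. Then $\|b^{-1}b'\|$ is bounded in terms of $d$ and $\Lambda$.
\end{lemma}
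\begin{proof}
 All constants in this proof depend only on $d$ and $\Lambda$. By Gaussian elimination with partial pivoting, every flag equals $u\xi^0$ for a matrix $u$ with $\det u=\pm1$ and $\|u\| \leq 1$, and hence with bounded inverse. Choose such $u,u',v$ for the flags $\xi,\xi',b\xi$. Then $y:=v^{-1}bu$ and $y':=v^{-1}b'u'$ are upper triangular, and \eqref{eq:aligned} gives
 \[
  |y_{11}\cdots y_{ii}| \asymp \|{\wedge^i b}\| \asymp \|{\wedge^i y}\|, \qquad 1 \leq i \leq d,
 \]
 and likewise for $y'$. As the types agree, $|y_{ii}| \asymp |y'_{ii}|$. For $j>i$, the minor of $y$ with rows $1,\dots,i$ and columns $1,\dots,i-1,j$ equals $y_{11}\cdots y_{i-1,i-1}y_{ij}$, whence $|y_{ij}| \lesssim |y_{ii}|$. Thus $y=az$ and $y'=a'z'$, where $a,a'$ are diagonal with $a^{-1}a'$ bounded, and $z,z'$ are bounded unitriangular matrices. It follows that $b^{-1}b'=uz^{-1}(a^{-1}a')z'(u')^{-1}$ is bounded.
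\end{proof}

\begin{lemma}
 \label{lem:correct}
 There are $n_1=n_1(d)$ and arbitrarily large finite sets $\cC \subseteq \Gamma$ with the following properties.
 \begin{enumerate}
  \item Every coset of a proper closed subgroup of $\SU(d)$ contains at most $n_1$ elements of $\cC$.
  \item For every absolute value on $\C$ there is $\Lambda$ such that, for every $(b,\xi) \in \SL\times\F$, the pair $(b,c\xi)$ is $\Lambda$-aligned for all but at most $n_1$ elements $c \in \cC$.
 \end{enumerate}
\end{lemma}
\begin{proof}
 Let $\mathcal{V}$ be the space of polynomial functions on $\SL$ of degree at most $d$, and let $n_0:=\dim\mathcal{V}$. Since $\Gamma$ is Zariski dense in the irreducible variety $\SL$, it is not covered by the zero sets of finitely many non-zero elements of $\mathcal{V}$. We can therefore choose the elements of $\cC$ one at a time so that the evaluations at any $n_0$ or fewer of them are linearly independent on $\mathcal{V}$. Then every non-zero element of $\mathcal{V}$ has fewer than $n_0$ zeros in $\cC$.

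 For (i), let $H$ be a proper closed subgroup with Lie algebra $\mathfrak{h} \neq 0$. Choose $0 \neq X \in \mathfrak{h}$ and a non-zero linear form $\varphi$ on $\mathfrak{sl}_d(\C)$ that vanishes on $u\mathfrak{h}u^{-1}$. The function $c \mapsto \varphi(cXc^{-1})$ lies in $\mathcal{V}$, vanishes on $uH$, and is non-zero because the adjoint representation is irreducible. Hence $|uH\cap\cC|<n_0$. If $H$ is finite, then by Jordan's theorem it is covered by $O_d(1)$ cosets of an abelian subgroup, and thus of a maximal torus. This reduces to the previous case.

 For (ii), fix $i$ and a set $\cC' \subseteq \cC$ of size $n_0$. By Burnside's theorem, the matrices $\wedge^i g$, $g \in \SL$, span $\operatorname{End}(\wedge^i\C^d)$. Their entries lie in $\mathcal{V}$, so the matrices $\wedge^i c$, $c \in \cC'$, already span it. Now, some matrix unit $B$ satisfies $\|(\wedge^i b)B\xi_i\|=\|{\wedge^i b}\|\,\|\xi_i\|$. Expanding $B$ in these matrices, we find $c \in \cC'$ with
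 \[
  \|(\wedge^i b)(\wedge^i c)\xi_i\| \gtrsim \|{\wedge^i b}\|\,\|\xi_i\| \gtrsim \|{\wedge^i b}\|\,\|(\wedge^i c)\xi_i\|,
 \]
 where the constants depend only on $\cC$ and the absolute value. For suitable $\Lambda$, the $i$-th inequality in \eqref{eq:aligned} thus fails for fewer than $n_0$ of the pairs $(b,c\xi)$, $c\in\cC$. Summing over $i$ proves (ii).
\end{proof}

\subsection{Circuits with few coincidences}

We now apply the two lemmas to enough absolute values to make a bounded subset of $\Gamma$ finite.

\begin{proposition}
 \label{prop:growth}
 For every $\theta \in (0,1)$ there are a finite set $\cC \subseteq \Gamma$ and $R \geq 1$, and for every $k \geq 2$ there are sets $\B \subseteq \A_k$ and $\G \subseteq \B\times\F$, such that
 \begin{enumerate}
  \item every coset of a proper closed subgroup of $\SU(d)$ contains at most $\theta|\cC|$ elements of $\cC$,
  \item $|\B| \geq k^{-R}e^{\gamma k}$,
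  \item for every $(b,\xi) \in \B\times\F$, we have $(b,c\xi) \in \G$ for all but at most $\theta|\cC|$ elements $c \in \cC$,
  \item the map $\G \ni (b,\xi) \mapsto b\xi \in \F$ is at most $R$-to-one.
 \end{enumerate}
\end{proposition}
\begin{proof}
 \emph{Coordinates.} The entries of the gates generate a field $\mathbb{F}$, which has finite degree $h$ over $\mathbb{F}_0:=\mathbb{Q}(t)$ for a possibly empty transcendence basis $t=(t_1,\dots,t_\nu)$. Fix a basis $\alpha_1,\dots,\alpha_h$ of $\mathbb{F}/\mathbb{F}_0$. An element $g \in \Gamma$ is determined by its \emph{coordinates}
 \begin{equation}
  \label{eq:coord}
  \operatorname{Tr}_{\mathbb{F}/\mathbb{F}_0}(\alpha_a g_{ij})=\sum_{s=1}^h\sigma_s(\alpha_a)\,\sigma_s(g_{ij}),
 \end{equation}
 where $\sigma_1,\dots,\sigma_h$ are automorphisms of $\C$ extending the $\mathbb{F}_0$-embeddings of $\mathbb{F}$. Let $q \in \mathbb{Z}[t]$ be a common denominator for the matrices of multiplication by the $\alpha_a$ and by the entries of the gates. Then all coordinates lie in $\mathbb{Z}[t][1/q]$. Let $\Sigma_0$ be the finite set of absolute values on $\mathbb{F}_0$ consisting of $2^{\deg(\cdot)}$ and a $p$-adic absolute value for each prime factor $p$ of $q$ in $\mathbb{Z}[t]$. Choose $\cC$ from Lemma~\ref{lem:correct} with $\theta|\cC| \geq (|\Sigma_0|+3)hn_1$. This gives (i).

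 \emph{One absolute value.} Let $v$ be an absolute value on $\mathbb{F}_0$ that is non-archimedean or is induced by an embedding into $\C$. Extend it to $\C$, and associate with it the $h$ absolute values $|\sigma_s(\cdot)|_v$. Call $(b,\xi)$ \emph{$v$-aligned} if it is aligned for each of them, with the constants of Lemma~\ref{lem:correct}(ii), and call the list of the $h$ types of $b$ its \emph{$v$-type}. For every $(b,\xi)$, the pair $(b,c\xi)$ is $v$-aligned for all but at most $hn_1$ elements $c \in \cC$. By Lemma~\ref{lem:aligned} and \eqref{eq:coord}, there is a constant $R_v$ with the following property.
 \begin{itemize}
  \item[$(*)$] If $b,b' \in \Gamma$ have the same $v$-type, $(b,\xi)$ and $(b',\xi')$ are $v$-aligned, and $b\xi=b'\xi'$, then every coordinate $x$ of $b^{-1}b'$ satisfies $|x|_v \leq R_v$.
 \end{itemize}

 \emph{Archimedean absolute values.} If $x \in \mathbb{Z}[t][1/q]$ and $|x|_v \leq R_v$ for all $v \in \Sigma_0$, then $x$ lies in $\mathcal{M}:=\{q^{-N}y: y \in \mathbb{Z}[t],\, \deg y \leq N'\}$, for suitable fixed $N,N'$. Let $J$ be the rank of this free abelian group. Choose $\tau_1,\dots,\tau_{3J} \in \C^\nu$ whose coordinates are jointly algebraically independent over $\mathbb{Q}$, and set $|x|_{v_j}:=|x(\tau_j)|$. For any $J$ of these points, the square matrix of values of the monomials of degree at most $N'$ is invertible, because its determinant is a non-zero integer polynomial in their coordinates. Hence
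 \[
  \mathcal{M}_0:=\{x \in \mathcal{M}: |x|_{v_j} \leq R_{v_j} \text{ for at least } J \text{ indices } j\}
 \]
 is finite. None of the choices made so far depends on $k$.

 \emph{The sets $\B$ and $\G$.} For $b \in \A_k$ and each of the finitely many absolute values in use, $\|{\wedge^i b}\|$ is at most $e^{O(k)}$, and it is bounded below since $\det(\wedge^i b)=1$. By the pigeonhole principle, there is a set $\B \subseteq \A_k$ satisfying (ii) on which the $v$-type is constant for each $v \in \Sigma_0\cup\{v_1,\dots,v_{3J}\}$. Let $\G$ consist of the pairs in $\B\times\F$ that are $v$-aligned for all $v \in \Sigma_0$ and $v_j$-aligned for at least $2J$ indices $j$. By double counting, the number of exceptions in (iii) is at most
 \[
  |\Sigma_0|hn_1+\frac{3Jhn_1}{J+1} \leq \theta|\cC|.
 \]
 Finally, any two pairs $(b,\xi),(b',\xi') \in \G$ are both $v_j$-aligned for at least $J$ indices $j$. If $b\xi=b'\xi'$, then $(*)$ shows that all coordinates of $b^{-1}b'$ lie in $\mathcal{M}_0$. Given $(b,\xi)$, this leaves a bounded number of choices for $b'$, and $b'$ determines $\xi'$. Enlarging $R$ gives (iv).
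\end{proof}

\begin{corollary}
 \label{cor:many}
 Let $\SU(d)$ act on the subspaces of an $m$-dimensional space $\mathfrak{v}$, preserving inclusions and dimensions, so that the stabilizer of every subspace other than $0$ and $\mathfrak{v}$ is a proper closed subgroup. Fix $\ell \in \mathbb{N}$. Then, for every large $k$, there is a set $S \subseteq \A_k$ such that every window system for $S$ and $\ell$ satisfies
 \[
  |\{w \in S^\ell: T_0(w)=0\}| \geq e^{\gamma\ell k-O(\log k)}.
 \]
\end{corollary}
\begin{proof}
 Take $\delta$ from Proposition~\ref{prop:window} and set $\theta:=\delta/(2\ell+2m)$. Take $\cC$ and $R$ from Proposition~\ref{prop:growth}, choose $k_0$ with $\cC \subseteq \A_{k_0}$, and take $\B$ and $\G$ for the depth $k-k_0$. Let $S:=\B\cC$, and let $\mu$ be the law of $bc$ for independent uniform $b \in \B$ and $c \in \cC$. For fixed $b$, the condition $bcE=E'$ confines $c$ to a coset of the stabilizer of $E$. By (i) and Proposition~\ref{prop:window}, the set $Y:=\{w \in S^\ell: T_0(w)=0\}$ therefore satisfies $\mu^{*\ell}(Y) \geq \delta-m\theta$.

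 Let $g_i=b_ic_i$, $1 \leq i \leq \ell$, be independent copies of $bc$. Call the tuple $(b_i,c_i)_{i\leq\ell}$ \emph{good} if $(b_i,c_ig_{i+1}\cdots g_\ell\xi^0) \in \G$ for all $i$. By (iii), applied to each $c_i$ with the other variables fixed, this fails with probability at most $\ell\theta$. If a good tuple has product $w$, then (iv), applied to the flag $w\xi^0$, leaves at most $R|\cC|$ choices for $(b_1,c_1)$, and each choice determines $g_2\cdots g_\ell$. By induction, at most $(R|\cC|)^\ell$ good tuples have product $w$. Each has probability $(|\B||\cC|)^{-\ell}$, so
 \[
  \delta-m\theta \leq \mu^{*\ell}(Y) \leq \ell\theta+|Y|\,(R/|\B|)^\ell.
 \]
 Hence $|Y| \geq \frac{\delta}{2}(|\B|/R)^\ell$, and (ii) gives the claim.
\end{proof}

\section{Sampling depth and approximation rates on quantum input spaces}
\label{sec:depth}

In this section, we prove \eqref{eq:main} in the four cases listed in Section~\ref{sec:intro} and deduce the approximation rates. Recall that only the upper bound \eqref{eq:goal} has to be shown.

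\subsection{Functions of unitary operations}

Here $m=d^2-1$. Let $D_L$ be the least degree of a polynomial in the matrix entries that vanishes on $\A_L$ but not identically on $\SL$.

\begin{theorem}
 \label{thm:SU}
 Let $\A$ be any universal gate set and let $G \in \{\SU(d),\PU(d)\}$. Then
 \[
  \lim_{L\to\infty}\frac{\log D_L}{\log|\A_L|}=\frac{1}{d^2-1} \qquad \text{and} \qquad \lim_{K\to\infty}\frac{L_G(K)}{\log K}=\frac{d^2-1}{\gamma}.
 \]
\end{theorem}
\begin{proof}
 If $L<L_G(K)$, then $D_L \leq 2dK$. Taking the least $K$ with $N_K>|\A_L|$ gives $D_L \lesssim |\A_L|^{1/m}$. It therefore suffices to prove that
 \begin{equation}
  \label{eq:DL}
  \liminf_{L\to\infty}\frac{\log D_L}{L} \geq \frac{\gamma}{m},
 \end{equation}
 since \eqref{eq:goal} then follows by taking $L=L_G(K)-1$.

 Fix $\ell>m^2$ and set $k:=\lfloor L/(\ell+m)\rfloor$. The conjugation action of $\SU(d)$ on $\mathfrak{v}:=\mathfrak{sl}_d(\C)$ is irreducible, so Corollary~\ref{cor:many} provides a set $S \subseteq \A_k$ for large $L$. Since $S^{\ell+m} \subseteq \A_L$, Lemma~\ref{lem:simple} gives a set $\cP$ of $O(\log(2D_L))=O(L)$ polynomials of degree at most $dD_L$ such that each point of $S^{\ell+m}$ is a simple zero of one of them. For $0 \leq j \leq m$ and $w \in S^{\ell+j}$, define
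 \begin{align*}
  \cP_j &:= \{x \mapsto F(uxv): F \in \cP,\ u \in S^a,\ v \in S^b,\ a+b=m-j\},\\
  T_j(w) &:= \big\{X \in \mathfrak{v}: \tfrac{d}{dt}\big|_{t=0}Q(e^{tX}w)=0 \text{ for all } Q \in \cP_j \text{ with } Q(w)=0\big\}.
 \end{align*}
 By the choice of $\cP=\cP_m$, we have $T_m(w) \neq \mathfrak{v}$. If $Q \in \cP_{j+1}$ and $g \in S$, then $x \mapsto Q(gx)$ and $x \mapsto Q(xg)$ belong to $\cP_j$. Together with $e^{tgXg^{-1}}gw=ge^{tX}w$, this gives \eqref{eq:window}. Thus the $T_j(w)$ form a window system.

 If $T_0(w)=0$, then there are $m$ members of $\cP_0$ that vanish at $w$ and have linearly independent differentials there. So $w$ is an isolated point of their common zero set in $\SL$. By \eqref{eq:bezout}, each $m$-tuple of members of $\cP_0$ has $O(D_L^m)$ isolated common zeros. Moreover, $|\cP_0| \leq (m+1)|\A_k|^m|\cP| \leq e^{\gamma mk+o(k)}$. Hence Corollary~\ref{cor:many} yields
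 \begin{equation}
  \label{eq:count}
  e^{\gamma\ell k-o(k)} \leq |\{w \in S^\ell: T_0(w)=0\}| \leq e^{\gamma m^2k+o(k)}D_L^m.
 \end{equation}
 It follows that
 \[
  \liminf_{L\to\infty}\frac{\log D_L}{L} \geq \frac{\gamma}{m}\cdot\frac{\ell-m^2}{\ell+m},
 \]
 and letting $\ell \to \infty$ proves \eqref{eq:DL}.
\end{proof}

\subsection{Functions of physical states}

Now let $G=\CP^{d-1}$ and $m=2d-2$. There are no right translations on $G$. We recover them by treating the reference state as a second variable.

\begin{theorem}
 \label{thm:CP}
 Let $\A$ be any universal gate set. Then, for almost every $o \in \CP^{d-1}$,
 \[
  \lim_{K\to\infty}\frac{L_{\CP^{d-1}}(K)}{\log K}=\frac{2d-2}{\gamma}.
 \]
\end{theorem}
\begin{proof}
 We use the chart $z=(x_2/x_1,\dots,x_d/x_1) \in \C^{d-1}=\mathbb{R}^m$. Let $\K$ be the field of real rational functions on $G$, and let $\mathfrak{v}$ be the $m$-dimensional $\K$-vector space of rational vector fields. The group $\SU(d)$ acts on the subspaces of $\mathfrak{v}$ by push-forward. A subspace $E$ defines a smooth distribution $(E_x)$ on a dense open set $\Omega \subseteq G$, and $gE=E$ if and only if $dg(E_x)=E_{gx}$ whenever $x,gx \in \Omega$. Hence the stabilizer of $E$ is closed. It is proper if $0<\dim E<m$, because the isotropy group of $x$ acts transitively on the unit sphere of the tangent space at $x$. Thus Corollary~\ref{cor:many} applies to $\mathfrak{v}$.

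 A \emph{kernel} $Q(x,y)$ is a polynomial in the real and imaginary parts of the entries of $xx^*$ with coefficients in $\K$, where the coefficients are regarded as functions of $y \in G$. We say that $Q$ \emph{vanishes at} $w \in \Gamma$ if $Q(wy,y)=0$ in $\K$.

 Let $(f_i)$ be a basis of $\E_K$ consisting of real functions. For $o$ outside a null set, the matrix $(f_i(wo))_{i,\,w\in\A_L}$ has the same rank as the matrix $(f_i(wy))_{i,\,w\in\A_L}$ over $\K$, for all $K$ and $L$. Fix such an $o$ and set $L:=L_G(K)-1$. Then some non-zero kernel $\sum_i a_i(y)f_i(x)$ vanishes at every $w \in \A_L$. Multiplied by $(1+|z|^2)^K$, it becomes a non-zero polynomial over $\K$ of degree at most $2K$ in the $m$ real coordinates of $z=z(x)$. We apply Lemma~\ref{lem:simple} to the points $z(wy) \in \K^m$ and multiply the resulting polynomials by $|x_1|^{4K}$. This gives a set $\cP$ of $O(\log(2K))$ kernels of degree at most $2K$ such that, for every $w \in \A_L$, some $F \in \cP$ vanishes at $w$ while its differential in $x$ at $(wy,y)$ is not identically zero.

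 Fix $\ell>m^2$, set $k:=\lfloor L/(\ell+m)\rfloor$, and take $S$ from Corollary~\ref{cor:many}. Define
 \begin{align*}
  \cP_j &:= \{(x,y) \mapsto F(ux,v^{-1}y): F \in \cP,\ u \in S^a,\ v \in S^b,\ a+b=m-j\},\\
  T_j(w) &:= \{X \in \mathfrak{v}: (XQ)(wy,y)=0 \text{ for all } Q \in \cP_j \text{ vanishing at } w\},
 \end{align*}
 where $X$ differentiates the variable $x$. Let $Q \in \cP_{j+1}$ and $g\in S$. If $Q$ vanishes at $gw$, then $Q(gx,y)$ lies in $\cP_j$ and vanishes at $w$. If $Q$ vanishes at $wg$, then the same is true of $Q(x,g^{-1}y)$. The chain rule now gives \eqref{eq:window}, and $T_m(w) \neq \mathfrak{v}$ by the choice of $\cP$.

 If $T_0(w)=0$, then there are $m$ members of $\cP_0$ that vanish at $w$ and whose differentials in $x$ at $(wy,y)$ are linearly independent for almost every $y$. Choose one point $y$ at which all coefficients are defined, at which this independence holds for all such $w$, and for which $wy=w'y$ with $w,w' \in S^\ell$ implies that $w^{-1}w'$ is central. Each of these points $wy$ is an isolated common zero in $\X$ of $m$ polynomials $Q(\cdot,y)$ with $Q \in \cP_0$, and it arises from at most $d$ elements $w$. As in \eqref{eq:count}, we obtain
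 \[
  e^{\gamma\ell k-o(k)} \leq e^{\gamma m^2k+o(k)}(K\log(2K))^m.
 \]
 Letting first $K \to \infty$ and then $\ell \to \infty$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Functions of one-qubit states}

For $d=2$, every proper closed subgroup has a small orbit on $\F=\CP^1$. This allows us to treat every reference state.

\begin{theorem}
 \label{thm:qubit}
 Let $\A \subseteq \SU(2)$ be any universal gate set, let $G \in \{\mathbb{S}^3,\CP^1\}$, and let $o \in G$. Then \eqref{eq:main} holds.
\end{theorem}
\begin{proof}
 The stabilizer in $\SU(2)$ of an irreducible closed subvariety $W \subsetneq \X$ is closed. It is proper, since $\SU(2)$ is Zariski dense in $\mathrm{SL}_2$, which is transitive on $\X$. By the classification of the closed subgroups of $\mathrm{SO}(3)$, it has an orbit of at most $12$ points on $\F\cong\mathbb{S}^2$. We can therefore assign to every $W$ a set $\Xi(W) \subseteq \F$ with $1 \leq |\Xi(W)| \leq 12$ such that $\Xi(gW)=g\,\Xi(W)$ for all $g \in \SU(2)$.

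 Apply Proposition~\ref{prop:growth} with $\theta=1/2$ and a large $k$, and let $\cC \subseteq \A_{k_0}$. Given a finite collection $\Y$, pick $\xi_W \in \Xi(W)$ for each $W \in \Y$. By (iii), at least $\frac12|\B||\cC||\Y|$ triples $(b,c,W)$ satisfy $(b,c\xi_W) \in \G$. If the variety $bcW$ is given, then $bc\xi_W \in \Xi(bcW)$. By (iv), there are then at most $12R$ choices for $b$, and hence at most $12R|\cC|$ choices for the triple. Thus $S:=\B\cC \subseteq \A_{k+k_0}$ is $\kappa$-expanding with $\kappa:=k^{-R}e^{\gamma k}/(24R)$.

 Proposition~\ref{prop:onesided} with $D=2dK$ and $\ell=\lfloor(L_G(K)-1)/(k+k_0)\rfloor$ now gives
 \[
  \limsup_{K\to\infty}\frac{L_G(K)}{\log K} \leq \frac{m(k+k_0)}{\log\kappa}.
 \]
 The right-hand side tends to $m/\gamma$ as $k \to \infty$.
\end{proof}

\subsection{Generic gate sets}

For generic gates, Proposition~\ref{prop:onesided} applies in every dimension and gives a much smaller error term. We use the theorem of Breuillard, Green, Guralnick, and Tao \cite{breuillard12} that $\SL$ contains a free subgroup of rank two in which any two non-commuting elements generate a Zariski dense subgroup of $\SL$.

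\begin{theorem}
 \label{thm:generic}
 Let $r \geq 2$. For Haar-almost every $(A_1,\dots,A_r) \in \SU(d)^r$, the gate set $\A:=\{A_1^{\pm1},\dots,A_r^{\pm1}\}$ is universal with $\gamma=\log(2r-1)$, and for each of the four spaces $G$, every $o$, and every $K \geq 3$,
 \[
  -O(1) \leq \gamma L_G(K)-\log N_K \leq (m-1)\log\log K+O(1).
 \]
\end{theorem}
\begin{proof}
 Fix two non-commuting words $w,w'$ in the free group of rank $r$ and an irreducible rational representation $\pi$ of $\SL$. The tuples in $\SL^r$ at which $\pi(w)$ and $\pi(w')$ generate the full matrix algebra form a Zariski open set. It is non-empty by \cite{breuillard12}, as the free group of rank $r$ embeds into that of rank two. Hence almost every tuple in $\SU(d)^r$ lies in all of these countably many sets. A subgroup of $\SU(d)$ that acts irreducibly in every such $\pi$ is infinite, and the adjoint representation then shows that it is dense. For our tuple, any two non-commuting words thus generate a dense subgroup. In particular, $A_1,\dots,A_r$ generate $\Gamma$ freely, so that $|\A_L| \asymp (2r-1)^L$. This gives the lower bound.

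 The stabilizer in $\Gamma$ of an irreducible closed subvariety $W \subsetneq \X$ is not dense. It is therefore abelian, and hence cyclic. Consider the $2r$-regular graph on these subvarieties with an edge from $W$ to $A_iW$ for each $i$. Each connected component has cyclic fundamental group, so every finite subgraph has at most as many edges as vertices. Consequently, at most $|\Y|$ edges have both endpoints in a finite set $\Y$, and at least $(2r-1)|\Y|$ edges meet $\Y$. The endpoints of the latter edges lie in $\A_1\Y$, whence $|\A_1\Y| \geq (2r-1)|\Y|$.

 For $L:=L_G(K)-1$, Proposition~\ref{prop:onesided} with $S=\A_1$ gives $(2r-1)^L \lesssim L^{m-1}K^m$ whenever $L\geq1$. This implies first $L \lesssim \log K$ and then the upper bound.
\end{proof}

\begin{remark}
 \label{rem:open}
 For every universal gate set and every reference state, pulling a function back along $U \mapsto Uo$ and applying Theorem~\ref{thm:SU} gives
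 \[
  \frac{m}{\gamma}-o(1) \leq \frac{L_G(K)}{\log K} \leq \frac{d^2-1}{\gamma}+o(1)
 \]
 on both state spaces. For $d \geq 3$, the orbit $\A_L o$ of a special state may grow more slowly than $\A_L$. We do not know whether \eqref{eq:main} always holds once $\gamma$ is replaced by the growth rate of this orbit.
\end{remark}

\subsection{Approximation of Sobolev functions}

Let $K_L$ be the largest integer $K$ with $L_G(K) \leq L$, and let $\mathcal{R}_L f$ denote the right-hand side of \eqref{eq:sampling} for $K=K_L$. Like $\mathcal{Q}_{K,L}$, the operator $\mathcal{R}_L$ evaluates the spectral truncation only at points of $\A_L o$.

\begin{corollary}
 \label{cor:rate}
 Let $s>0$. In the setting of any of Theorems~\ref{thm:SU}--\ref{thm:generic}, we have, uniformly in $f \in H^s(G)$,
 \[
  \|f-\mathcal{R}_L f\|_{L^2(G)} \leq |\A_L|^{-\frac sm+o(1)}\|f\|_{H^s(G)}.
 \]
 Conversely, for every linear map $\mathcal{R}: H^s(G) \to L^2(G)$ of rank at most $|\A_L|$, there is $f \neq 0$ with $\|f-\mathcal{R}f\|_{L^2(G)} \gtrsim |\A_L|^{-s/m}\|f\|_{H^s(G)}$.
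\end{corollary}
\begin{proof}
 By \eqref{eq:main}, we have $K_L=|\A_L|^{1/m+o(1)}$. Since $\mathcal{R}_L=P_{K_L}$, the first claim follows from the truncation estimate $\|f-P_Kf\|_{L^2(G)} \lesssim (1+K)^{-s}\|f\|_{H^s(G)}$. For the second, choose $K \asymp |\A_L|^{1/m}$ with $N_K>|\A_L|$. Then $\mathcal{R}$ annihilates some non-zero $f \in \E_K$, and this $f$ satisfies $\|f\|_{H^s(G)} \lesssim (1+K)^s\|f\|_{L^2(G)}$.
\end{proof}

\section{Examples}
\label{sec:examples}

In this section, we compute the constant for a standard gate set and restate Theorem~\ref{thm:SU} as a result on gate synthesis.

\subsection{The Hadamard and phase gates}

The experiments in \cite[Section~5]{schmocker26} use $\A=\{\mathsf{H},\mathsf{T},\mathsf{T}^{-1}\} \subseteq \PU(2)$, where $\mathsf{H}$ is the Hadamard gate and $\mathsf{T}=\operatorname{diag}(1,e^{\mathbf{i}\pi/4})$. By the normal form of Matsumoto and Amano \cite{matsumoto08}, every element of the generated group can be written uniquely as $\mathsf{T}^aM_1\cdots M_tC$, where $a \in \{0,1\}$, $M_i \in \{\mathsf{H}\mathsf{T},\mathsf{T}^2\mathsf{H}\mathsf{T}\}$, and $C$ is one of the $24$ Clifford gates. Moreover, $a+t$ is the least number of $\mathsf{T}$-gates needed when Clifford gates are free.

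A word of length $L$ has at most $(L+1)/2$ maximal runs of the letters $\mathsf{T}^{\pm1}$, and each run costs at most one $\mathsf{T}$-gate, as $\mathsf{T}^2$ is a Clifford gate. Hence $|\A_L| \lesssim 2^{L/2}$. Conversely, the $2^t$ elements $\mathsf{T}^{a_1}\mathsf{H}\cdots\mathsf{T}^{a_t}\mathsf{H}\mathsf{T}$ with $a_i \in \{1,3\}$ are distinct normal forms. We have $\mathsf{T}^3=\mathsf{T}^{-1}\mathsf{Z}$, and moving the Pauli gates to the right changes only the signs of the exponents. So these elements have length at most $2t+O(1)$, and $\gamma=\frac12\log2$. Theorems~\ref{thm:SU} and~\ref{thm:qubit} yield
\[
 L_{\PU(2)}(K)=(6+o(1))\log_2K \qquad \text{and} \qquad L_{\CP^1}(K)=(4+o(1))\log_2K.
\]
The corresponding rates in Corollary~\ref{cor:rate} are $2^{-sL/6+o(L)}$ and $2^{-sL/4+o(L)}$.

\subsection{Exact synthesis of repeated calls}

Signed combinations of circuits can reproduce a single gate exactly \cite{koczor24}. Consider instead an experiment that calls the same gate $U$ exactly $t$ times. Its outcome probabilities are linear in $(U\otimes\overline{U})^{\otimes t}$. The entries of this matrix lie in $\E_K$ on $\PU(d)$ for some $K \lesssim t$. Their span contains all polynomials of degree at most $t$ in the entries of $U\otimes\overline{U}$, of which $d^2-1$ are algebraically independent, so it has dimension $\gtrsim t^{d^2-1}$. By Theorem~\ref{thm:SU} and the dimension count, the least $L$ such that
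\[
 (U\otimes\overline{U})^{\otimes t} \in \operatorname{span}\big\{(V\otimes\overline{V})^{\otimes t}: V \in \A_L\big\} \qquad \text{for all } U \in \SU(d)
\]
is therefore $\big(\frac{d^2-1}{\gamma}+o(1)\big)\log t$, for every universal gate set. From this depth on, the outcome probabilities for $U$ are exact linear combinations of those obtained by substituting circuits $V \in \A_L$ for $U$, with coefficients that do not depend on the experiment.

\end{document}
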